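# The Optimal Gain of Noisy Projections over a Weak Prior in Gaussian Network Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

PANDA and OTTER refine a prior guess of a gene regulatory network $W$ using a protein-protein interaction matrix $P\approx WW^T$ and a co-expression matrix $C\approx W^TW$. We determine how much any such refinement can achieve when the prior is weak. We use OTTER's Gaussian noise model with constant noise in the projections, for a network with independent Gaussian weights whose dimensions grow proportionally. To first order in the signal-to-noise ratio of the prior, the projections multiply the explained variance by an explicit factor. A spectral filter attains this factor and no estimator exceeds it. The same theorem gives the first-order value of profiling a small fraction of the transcription factors. Its remainder bound is explicit in the noise levels and the aspect ratio. The lower bound on the error rests on an inequality that extracts a sharp constant from an exponentially large second moment.

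## 1 Introduction

A gene regulatory network records which transcription factors (TFs) control which genes. It can be written as a matrix $W$ with one row per TF and one column per gene. Binding experiments such as ChIP-seq measure one row at a time and cover few TFs. Sequence motifs provide a guess $W_0$ of all rows, but an unreliable one. PANDA [2] and OTTER [1] improve this guess using protein interactions $P$ and gene co-expression $C$. OTTER treats these as noisy versions of the projections $WW^T$ and $W^TW$.

Weighill et al. [1] prove a recovery guarantee for OTTER when the projections are exact. Their experiments on tumor data are far from that regime: the best AUC-ROC is about 0.72, and methods are compared by modest changes in accuracy. When most of the network stays unexplained, every method has an error of the same order, so error rates up to constants cannot separate them. We therefore ask for the exact factor by which $P$ and $C$ can increase the variance that $W_0$ explains.

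**Contributions** Our recovery results concern Gaussian networks and Gaussian noise in the proportional limit. 1) We compute the optimal factor to first order in a weak prior. 2) We compute the corresponding value of profiling a small fraction of the TFs. 3) We give a spectral method that attains both values. 4) We show that OTTER's spectral method explains a vanishing fraction of the variance at constant noise, and that filtering $W_0$ separately by $P$ and by $C$ can lose an unbounded factor. 5) We prove a general inequality for Gaussian observations with side information, which supplies the matching bound for all estimators.

**Related work** The closest result is Proposition 2 of [1], in which only $W_0$ is noisy. Our estimator has the form of the graph matching method GRAMPA [3], with a different kernel and input. Profiled TFs play the role of seeds in graph matching [4]. Our kernel is a mean squared eigenvector overlap, of the kind computed by Bun, Bouchaud and Potters [5]. Such formulas identify the best filter, but do not bound other estimators.

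Optimal denoising of a single rotationally invariant rectangular matrix is studied in [6]. There the optimal estimator keeps the singular vectors of the observation, a reduction that is unavailable with three observations. For extensive-rank matrix factorization, Pourkamali and Macris [7] derive spectral estimators and conjecture their optimality. Wang and Hu [8] prove a dimension-uniform weak-signal expansion of the relative entropy for noisy Haar rotations. Their auxiliary experiment has no projections that couple the rotations at constant strength.

Second moments are a standard way to show that the optimal estimator is asymptotically trivial [9]. Here the second moment is exponentially large and the estimator is not trivial. Accounting for part of a second moment by explicit statistics is an idea from small subgraph conditioning [10], although our argument is different.

## 2 Theoretical framework

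Let $W^*\in\mathbb R^{n\times m}$ have independent $\mathcal N(0,1)$ entries, with $n$ TFs and $m\ge n$ genes. As in Section 4.1 of [1], we observe

$$W_0=W^*+N_0,\qquad P=(W^*+N_p)(W^*+N_p)^T,\qquad C=(W^*+N_c)^T(W^*+N_c).$$

The noise entries are independent centered Gaussians with variances $\sigma_0^2,\sigma_p^2,\sigma_c^2$. We may also observe the first $k\ge0$ rows of $W^*+N_c$. This models binding experiments in the tissue that produces the co-expression. For $\sigma_c=0$ these are exact rows of $W^*$, and $k=0$ gives the inputs of [1].

We let $n\to\infty$ with $m/n\to\phi\in[1,\infty)$ and $k/n\to\kappa$. The noise levels are fixed and known, and $\sigma_p,\sigma_c$ are not both zero. Put

$$s=\frac1{\sigma_0^2},\qquad \alpha=\frac1{1+\sigma_p^2},\qquad \beta=\frac1{1+\sigma_c^2},\qquad r=\alpha\beta,\qquad \delta=1-r .$$

After rescaling, the data are $D=(XX^T,\,Y^TY,\,\Pi Y)$ and $Z_s$, where

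$$X=\sqrt\alpha\,W^*+\sqrt{1-\alpha}\,G_p,\qquad Y=\sqrt\beta\,W^*+\sqrt{1-\beta}\,G_c,\qquad Z_s=\sqrt s\,W^*+G .$$

Here $G_p,G_c,G$ are independent standard Gaussian matrices and $\Pi$ projects onto the first $k$ coordinates. Setting $\alpha$, $\beta$ or $s$ to zero removes the corresponding source.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. All constants in $O(\cdot)$ are absolute. The best possible fraction of explained variance is

$$q_n=1-\min_{\widehat W}\frac{\mathbb E\|\widehat W-W^*\|^2}{nm}=\frac{\mathbb E\|\mathbb E[W^*\mid D,Z_s]\|^2}{nm},$$

where the minimum runs over all functions of the data. It is also the largest squared correlation $(\mathbb E\langle\widehat W,W^*\rangle)^2/(nm\,\mathbb E\|\widehat W\|^2)$. The prior alone explains $s/(1+s)$, which is $s$ to first order.

**Theorem 1.** *In the model above, define*

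$$\mathcal A=1+\frac{\alpha^2/\phi+\beta^2\phi+4\alpha^2\beta^2}{1-\alpha^2\beta^2},\qquad \mathcal B=\frac{\beta\,(1+\alpha^2/\phi)}{1-\alpha^2\beta^2},\qquad \epsilon=\frac{\phi s+\kappa}{1-\alpha\beta}.$$

*Every limit point $q$ of $(q_n)$ satisfies*

$$q=\mathcal A s+\mathcal B\kappa+O(\epsilon^{8/7}).\tag{1}$$

Thus the projections amplify a weak prior by exactly $\mathcal A$. When few TFs are profiled, each explains as much variance as $\mathcal B$ complete rows. Since $\mathcal A\le6\phi/\delta$ and $\mathcal B\le2/\delta$, the main term is at most $6\epsilon$. If $\sigma_c\le1$, it is at least $\epsilon/8$. The theorem therefore also determines how much side information is needed to explain a constant fraction of the network.

**Corollary 2.** *If $\sigma_p,\sigma_c\le1$, then for all $\sigma_0$, $\kappa$ and $\phi$, every limit point $q$ lies between two absolute positive multiples of*

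$$\min\Big\{1,\ \frac{\phi/\sigma_0^2+\kappa}{\sigma_p^2+\sigma_c^2}\Big\}.$$

All proofs are given in the supplement.

### 2.1 A spectral method that attains the optimal gain

Let $\bar P=XX^T/\sqrt{nm}$ and $\bar C=Y^TY/\sqrt{nm}$ have orthonormal eigenpairs $(a_i,e_i)$ and $(b_j,v_j)$. For a function $F$ of two variables, define the filter

$$F\star M=\sum_{i\le n,\,j\le m}F(a_i,b_j)\,(e_i^TMv_j)\,e_iv_j^T .$$

Put $u=\sqrt\phi$. The nonzero eigenvalues accumulate on the interval $\mathcal I$ of points $a=u+1/u+2\cos\vartheta$, $\vartheta\in[0,\pi]$. We use the polynomials

$$S_j(a)=\frac{\sin((j+1)\vartheta)}{\sin\vartheta},\qquad f_j=S_j+S_{j-1}/u,\qquad g_j=S_j+uS_{j-1},$$

with $S_{-1}=0$. Define the kernels

$$K(a,b)=\sum_{i,j\ge0}K_{ij}f_i(a)g_j(b),\qquad H(a,b)=\sum_{i,j\ge0}H_{ij}f_i(a)S_j(b),$$

whose only nonzero coefficients are, for $j\ge0$,

$$\begin{gathered}K_{00}=1,\quad K_{j+1,j+1}=2r^{j+1},\quad K_{j+1,j}=\alpha r^j/u,\quad K_{j,j+1}=\beta r^ju,\\ H_{jj}=\sqrt\beta\,r^j,\quad H_{j+1,j}=\sqrt\beta\,\alpha r^j/u .\end{gathered}\tag{2}$$

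Note that $\sum K_{ij}^2=\mathcal A$ and $\sum H_{ij}^2=\mathcal B$. We have $|S_j|\le j+1$ on $\mathcal I$ and $g_j(0)=(-1/u)^j$. The two series therefore converge uniformly on $\mathcal I\times(\mathcal I\cup\{0\})$ and $\mathcal I\times\mathcal I$, respectively.

For $0<\eta\le1$, clip the values of $K$ at $\pm16\phi/(\delta\eta^2)$ and those of $H$ at $\pm4/(\delta\eta^2)$. Let $K_\eta$ and $H_\eta$ be continuous extensions of the clipped kernels to $\mathbb R^2$ that obey the same bounds.

**Proposition 3.** *Let $0<\epsilon\le1$ and $\eta=\epsilon^{1/6}$. The estimator*

$$\widehat W=K_\eta\star(\sqrt s\,Z_s)+H_\eta\star(\Pi Y)$$

*satisfies $\limsup\mathbb E\|\widehat W-W^*\|^2/(nm)\le1-\mathcal As-\mathcal B\kappa+O(\epsilon^{7/6})$.*

Here $\sqrt s\,Z_s=W_0/\sigma_0^2$. The method needs two eigendecompositions and a few matrix products.

### 2.2 A bound for all methods

The next inequality holds for any signal and any side information.

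**Proposition 4.** *Let $w$ be a square-integrable random vector, $D$ a jointly distributed observation, and $Z_s=\sqrt s\,w+g$ with independent $g\sim\mathcal N(0,I)$. Suppose that $D$ has a density with respect to a probability law $\mathbb Q$. Let $\chi(s)$ be the second moment, under $\mathbb Q\otimes\mathcal N(0,I)$, of the density of $(D,Z_s)$. Let $T$ be a symmetric matrix that depends on $D$, with $\|T\|_{\rm op}\le c<1$. Then for all $t>0$,*

$$t(1-c)\,\mathbb E\|\mathbb E[w\mid D,Z_s]\|^2\le\log\chi(s+t)-t\,\mathbb E\langle w,Tw\rangle+\frac{\mathbb E\operatorname{tr}T^2}{2(1-c^2)}.\tag{3}$$

We apply it to $w=W^*$, taking for $\mathbb Q$ the law of $D$ when $X$ and $Y$ are independent standard Gaussian matrices.

**Proposition 5.** *There is an absolute $c_0>0$ such that for $\kappa<1$ and $0\le z\le c_0\delta$,*

$$\limsup\frac{\log\chi(z)}{nm}\le\frac{\mathcal A}2z^2+\mathcal B\kappa z+O\Big(\frac{\kappa^2}{\phi\delta}+\frac{\phi z^3}{\delta^2}\Big).$$

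To see the role of $T$, take $\kappa=0$ and ignore remainders. With $T=0$, inequality (3) gives $tq\le\mathcal A(s+t)^2/2$, which at best yields $q\le2\mathcal As$. Choosing $T$ to be $t$ times the filter of Section 2.1 subtracts $\mathcal At^2/2$. For $t\gg s$, this leaves $q\le\mathcal As$. The filter thus certifies its own optimality.

## 3 Relation to OTTER and graph matching

The spectral method of [1] pairs each eigenvector of $P$ with one eigenvector of $C$ and takes the signs from $W_0$. The experiments of [1] also multiply $W_0$ by a shifted version of $P$, which suggests filters of the form $f(P)W_0\,g(C)$. The OTTER gradient flow, linearized at zero, has solutions of this product form as well.

**Proposition 6.** *In the model of Section 2:*

*(i) Let $U_p,V_c$ be eigenbases of $P,C$, chosen and ordered as functions of $(P,C)$. Then*

$$\frac1{nm}\,\mathbb E\min_{D_w\ \rm diagonal}\|U_pD_wV_c^T-W^*\|^2\to1 .$$

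*(ii) Let $s>0$, and let $f,g$ be fixed continuous functions of polynomial growth that do not vanish identically on the limiting spectra of $\bar P,\bar C$. The squared correlation of $f(\bar P)W_0\,g(\bar C)$ with $W^*$ is asymptotically at most $(2+u+1/u)^2s$.*

Part (i) allows the signs and singular values to be chosen with knowledge of $W^*$. The gain in (ii) stays bounded as $\sigma_p,\sigma_c\to0$, whereas

$$\mathcal A\sim\frac{\phi+1/\phi+4}{2(\sigma_p^2+\sigma_c^2)}.$$

The optimal filter is closer to GRAMPA [3], which computes $F\star\mathbf 1\mathbf 1^T$ for a Cauchy kernel $F$ in $a-b$. Summing the geometric series shows that $K$ is a rational function with denominator $(1-r^2)^2+r^2(a-b)^2-r\delta^2(a-u-1/u)(b-u-1/u)$.

## 4 Numerical values

Table 1 evaluates the formulas at the aspect ratio of the liver data in [1], $\phi=27081/1636$. The entries are slopes at $s=\kappa=0$ in the Gaussian model. They are not measurements on biological data.

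Table 1: Optimal gains for $\sigma_p^2=\sigma_c^2=\sigma^2$.

| $\sigma^2$ | $\mathcal A$, only $P$ | $\mathcal A$, only $C$ | $\mathcal A$, both | $\mathcal B$, both |
|---|---|---|---|---|
| 1 | 1.02 | 5.14 | 5.70 | 0.54 |
| 0.1 | 1.05 | 14.7 | 52.9 | 3.01 |
| 0.01 | 1.06 | 17.2 | 517 | 26.9 |

Protein interactions alone add almost nothing when genes greatly outnumber TFs. In the last row, however, adding them to co-expression increases the gain thirtyfold. By Proposition 6, no product filter reaches a gain of 40 at this aspect ratio.

## 5 Discussion

For Gaussian networks and weak side information, Theorem 1 settles to first order how far methods that use OTTER's inputs can be improved. The bound covers PANDA, gradient descent with any tuning or stopping rule, and methods of unlimited computational cost. We have not determined whether nonlinear gradient descent with early stopping attains it.

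When $\epsilon$ is of order one, Corollary 2 determines $q$ only up to constants, and the exact curve remains open. Real networks also have structure, such as sparsity and hubs, that the Gaussian model lacks. Within this noise model, exceeding (1) requires a network distribution with additional structure.

## References

[1] D. Weighill, M. Ben Guebila, C. Lopes-Ramos, K. Glass, J. Quackenbush, J. Platig, and R. Burkholz. Gene regulatory network inference as relaxed graph matching. bioRxiv 2020.06.23.167999; *AAAI*, 2021. Numbering refers to the preprint.

[2] K. Glass, C. Huttenhower, J. Quackenbush, and G.-C. Yuan. Passing messages between biological networks to refine predicted interactions. *PLoS ONE*, 8(5), 2013.

[3] Z. Fan, C. Mao, Y. Wu, and J. Xu. Spectral graph matching and regularized quadratic relaxations I: The Gaussian model. Preprint, 2019.

[4] D. Fishkind et al. Seeded graph matching. *Pattern Recognition*, 87, 2019.

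[5] J. Bun, J.-P. Bouchaud, and M. Potters. On the overlaps between eigenvectors of correlated random matrices. arXiv:1603.04364.

[6] E. Troiani, V. Erba, F. Krzakala, A. Maillard, and L. Zdeborová. Optimal denoising of rotationally invariant rectangular matrices. *PMLR*, 190:97–112, 2022.

[7] F. Pourkamali and N. Macris. Bayesian extensive-rank matrix factorization with rotational invariant priors. *NeurIPS*, 2023.

[8] R. Wang and J. Hu. Matching Gaussian databases with unknown geometry: from database alignment to graph alignment. arXiv:2612.35029.

[9] J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. arXiv:1607.05222.

[10] R. Robinson and N. Wormald. Almost all cubic graphs are Hamiltonian. *Random Structures & Algorithms*, 3, 1992.

[11] P. Biane. Free hypercontractivity. *Communications in Mathematical Physics*, 184, 1997.

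[12] T. Kusalik, J. Mingo, and R. Speicher. Orthogonal polynomials and fluctuations of random matrices. *Journal für die reine und angewandte Mathematik*, 604, 2007.

[13] J. Mingo and R. Speicher. *Free Probability and Random Matrices*. Springer, 2017.

[14] F. Hiai and D. Petz. *The Semicircle Law, Free Random Variables and Entropy*. AMS, 2000.

[15] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

## Supplement

We write $W$ for $W^*$. For $M\in\{W,X,Y\}$, put $\bar M=M/(nm)^{1/4}$. The operator norms of these matrices have bounded moments of all orders, and exceed a suitable constant only with exponentially small probability.

### S1 Eigenvector overlaps

On $\mathcal I$, let $\omega(da)=\frac2\pi\sin^2\vartheta\,d\vartheta$ be the semicircle law, for which the $S_j$ are orthonormal. By the Marchenko–Pastur theorem, the spectral distributions of $\bar P$ and $\bar C$ converge in probability to

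$$\mu(da)=\frac ua\,\omega(da),\qquad \nu=\phi^{-1}\mu+(1-\phi^{-1})\cdot(\text{point mass at }0).$$

**Lemma 7.** *The $f_j$ are orthonormal for $\mu$ and the $g_j$ for $\nu$. For every continuous $F$ of polynomial growth,*

$$\frac{\mathbb E\langle W,F\star W\rangle}{nm}\to\iint FK\,d\mu\,d\nu,\qquad \frac{\mathbb E\langle W,F\star Y\rangle}{nm}\to\iint FH\,d\mu\,d\omega .$$

*Proof.* We use Wick polynomials from free probability [11, 12]. Let $\Psi_{2j}(X)=f_j(\bar X\bar X^T)$ and $\Psi_{2j+1}(X)=S_j(\bar X\bar X^T)\bar X$. The identities $aS_{j-1}=f_j+uf_{j-1}$ and $f_j=S_j+S_{j-1}/u$ give, for $j\ge1$,

$$\Psi_{2j}=\Psi_{2j-1}\bar X^T-u\Psi_{2j-2},\qquad \Psi_{2j+1}=\Psi_{2j}\bar X-u^{-1}\Psi_{2j-1}.\tag{4}$$

Recall the planar Wick formula [13]. For an alternating word in entrywise correlated Gaussian matrices and their transposes, $n^{-1}\mathbb E\operatorname{tr}$ converges to a sum over noncrossing pairings of the letters. A pairing is evaluated by repeatedly deleting adjacent paired letters. If $X$ and $X'$ have entrywise correlation $\rho$, deleting $\bar X\bar X'^T$ contributes $\rho u$ and deleting $\bar X^T\bar X'$ contributes $\rho/u$.

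Inserting $\Psi_l$ into a trace amounts to inserting the alternating word of length $l$ and forbidding pairs within that word. This follows by induction. A newly appended letter can pair within the word only with its neighbor, and (4) subtracts exactly those pairings.

For two such words of the same parity, only the nested pairing remains. Hence

$$n^{-1}\mathbb E\langle\Psi_l(X),\Psi_{l'}(X')\rangle\to\mathbf 1_{l=l'}\,\rho^l\,u^{\,l\bmod2}.\tag{5}$$

Taking $X'=X$ proves orthonormality of the $f_j$. Two conditionally independent copies of $X$ given $W$ have correlation $\alpha$, while $X$ and $W$ have correlation $\sqrt\alpha$. Expanding the square and using (5) gives

$$n^{-1}\mathbb E\big\|\mathbb E[\Psi_l(X)\mid W]-\alpha^{l/2}\Psi_l(W)\big\|^2\to0 .$$

The same holds for $Y$ with $\beta$. Applying the argument to transposes replaces $u$ by $1/u$ and gives both statements for the $g_j$.

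The matrices $X$ and $Y$ are independent given $W$, so we can replace their factors by these conditional expectations. The errors vanish by Cauchy–Schwarz and the norm bounds. Using $a\,d\mu=u\,d\omega$, we obtain

$$\frac{\mathbb E\langle W,f_i(\bar P)Wg_j(\bar C)\rangle}{nm}\to\alpha^i\beta^j\!\int f_ig_j\,d\omega,\qquad \frac{\mathbb E\langle W,f_i(\bar P)YS_j(\bar C)\rangle}{nm}\to\alpha^i\beta^{j+1/2}\!\int f_iS_j\,d\omega .$$

These limits are the coefficients $K_{ij}$ and $H_{ij}$ in (2), which proves the lemma for polynomials. For general $F$, approximate uniformly by polynomials on a large square, and use the norm bounds together with $\|F\star M\|\le\max_{i,j}|F(a_i,b_j)|\,\|M\|$. ∎

**Lemma 8.** *Put $\mathcal A_\eta=\iint K_\eta^2\,d\mu\,d\nu$ and $\mathcal B_\eta=\iint H_\eta^2\,d\mu\,d\omega$. Then*

$$(1-12\eta)\mathcal A\le\mathcal A_\eta\le\iint K_\eta K\,d\mu\,d\nu\le\mathcal A,\qquad (1-12\eta)\mathcal B\le\mathcal B_\eta\le\iint H_\eta H\,d\mu\,d\omega\le\mathcal B .$$

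*Proof.* By orthonormality, $K$ and $H$ have squared norms $\mathcal A$ and $\mathcal B$. Clipping gives $K_\eta^2\le K_\eta K\le K^2$, and likewise for $H$. It remains to prove the leftmost bounds.

Let $\mathcal E\subset\mathcal I$ be the set where $\sin\vartheta<\eta$. On $\mathcal I\setminus\mathcal E$ we have $|S_j|\le1/\eta$, $|f_j|\le2/\eta$ and $|g_j|\le2u/\eta$. Also $|g_j(0)|\le1$. Since $\sum K_{ij}\le4u/\delta$ and $\sum H_{ij}\le2/\delta$, clipping has no effect unless an argument lies in $\mathcal E$.

Next, $|f_j\sin\vartheta|^2\le|e^{\mathrm i\vartheta}+1/u|^2=a/u$ and $|g_j\sin\vartheta|^2\le|e^{\mathrm i\vartheta}+u|^2=au$. So on $\mathcal I$, each of $f_j^2d\mu$, $g_j^2d\nu$ and $S_j^2d\omega$ is at most $\frac2\pi d\vartheta$, and gives $\mathcal E$ mass at most $2\eta$. The matrix $(K_{ij})$ is tridiagonal, so

$$\iint_{a\in\mathcal E}K^2\,d\mu\,d\nu=\sum_j\int_{\mathcal E}\Big(\sum_iK_{ij}f_i\Big)^2d\mu\le6\eta\mathcal A .$$

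The same argument applies to $b\in\mathcal E$ and to $H$. ∎

### S2 Proof of Proposition 3

The law of $(W,X,Y,G)$ is invariant under a common left rotation. We may therefore take $\Pi$ to be an independent, uniformly random projection of rank $k$. Then $\mathbb E\Pi=(k/n)I$, and Lemmas 7 and 8 give

$$\lim\frac{\mathbb E\langle\widehat W,W\rangle}{nm}\ge s\mathcal A_\eta+\kappa\mathcal B_\eta .\tag{6}$$

The second moments of $\Pi$ are

$$\mathbb E\Pi_{11}^2=\frac{k(k+2)}{n(n+2)},\qquad \mathbb E\Pi_{12}^2=\frac{k(n-k)}{n(n-1)(n+2)},\qquad \mathbb E\Pi_{11}\Pi_{12}=0 .$$

For a unit vector $e$ and any vector $y$, they imply

$$\mathbb E(e^T\Pi y)^2\le\frac k{n^2}\|y\|^2+\frac{3k^2}{n^2}(e^Ty)^2 .$$

Apply this to $e=e_i$ and $y=Yv_j$. Since $\|Yv_j\|^2=\sqrt{nm}\,b_j$ and $ub\,d\nu=d\omega$,

$$\limsup\frac{\mathbb E\|H_\eta\star\Pi Y\|^2}{nm}\le\kappa\mathcal B_\eta+3\kappa^2\|H_\eta\|_\infty^2 .$$

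Write $\widehat W=\sqrt s\,K_\eta\star G+sK_\eta\star W+H_\eta\star\Pi Y$. The first term is uncorrelated with the others, and its normalized second moment tends to $s\mathcal A_\eta$. Both $s\|K_\eta\|_\infty$ and $\kappa\|H_\eta\|_\infty$ are $O(\epsilon/\eta^2)=O(\epsilon^{2/3})$. Thus

$$\limsup\frac{\mathbb E\|\widehat W\|^2}{nm}\le s\mathcal A_\eta+\big(\sqrt{\kappa\mathcal B_\eta}+O(\epsilon^{2/3})\big)^2=s\mathcal A_\eta+\kappa\mathcal B_\eta+O(\epsilon^{7/6}).$$

Expand $\|\widehat W-W\|^2$ and use (6). By Lemma 8, replacing $\mathcal A_\eta,\mathcal B_\eta$ by $\mathcal A,\mathcal B$ costs $O(\eta\epsilon)=O(\epsilon^{7/6})$. ∎

### S3 Proof of Proposition 4

First let $x,x'$ be independent copies of a square-integrable vector with mean $\bar x$, and let $T$ be fixed. Let $\Lambda$ and $\Lambda'$ be the densities of $x+g$ and of $\mathcal N(v,I+T)$ with respect to $\mathcal N(0,I)$. Gaussian integration under $\mathcal N(0,I)$ gives

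$$\mathbb E\Lambda^2=\mathbb Ee^{\langle x,x'\rangle},\qquad \mathbb E\Lambda\Lambda'=\mathbb Ee^{\langle x,v\rangle+\langle x,Tx\rangle/2},\qquad \mathbb E\Lambda'^2=\frac{e^{\langle v,(I-T)^{-1}v\rangle}}{\sqrt{\det(I-T^2)}} .$$

Take $v=(I-T)\bar x$. The Cauchy–Schwarz and Jensen inequalities yield

$$\begin{aligned}\log\mathbb Ee^{\langle x,x'\rangle}&\ge\langle\bar x,(I-T)\bar x\rangle+\mathbb E\langle x,Tx\rangle+\tfrac12\log\det(I-T^2)\\&\ge(1-c)\|\bar x\|^2+\mathbb E\langle x,Tx\rangle-\frac{\operatorname{tr}T^2}{2(1-c^2)} .\end{aligned}\tag{7}$$

Now let $\Lambda_s$ be the density of $(D,Z_s)$ and $\mathbb E_0$ the expectation under $\mathbb Q\otimes\mathcal N(0,I)$. Let $[\,\cdot\,]_s$ denote the average over two independent draws $w,w'$ from the posterior given $(D,Z_s)$. We have $\Lambda_s=\Lambda_0\,[e^{\sqrt s\langle w,Z_s\rangle-s\|w\|^2/2}]_0$. Applying Bayes' rule and integrating over $Z_s$ gives

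$$\mathbb E_0\,\Lambda_s^2\,[e^{t\langle w,w'\rangle}]_s=\mathbb E_0\,\Lambda_0^2\,[e^{(s+t)\langle w,w'\rangle}]_0=\chi(s+t).$$

The left side is the expectation of $\Lambda_s[e^{t\langle w,w'\rangle}]_s$ under the true law. By Jensen's inequality,

$$\log\chi(s+t)\ge\mathbb E\log\Lambda_s+\mathbb E\log[e^{t\langle w,w'\rangle}]_s .$$

The first term is a relative entropy, hence nonnegative. To the second, apply (7) conditionally on $(D,Z_s)$ with $x=\sqrt t\,w$. ∎

### S4 Proof of Proposition 5

We first record a Coulomb gas estimate of a standard type [14].

**Lemma 9.** *For a Haar orthogonal matrix $R$ of size $N\ge2$ and any $J\ge1$,*

$$\log\mathbb E\exp\Big(\sum_{j=1}^J\frac{(\operatorname{tr}R^j)^2}{2j}\Big)=O(N\log N+NJ).$$

*Proof.* On each component of the group, the spectrum consists of at most two fixed eigenvalues $\pm1$ and of conjugate pairs. By Weyl's formula [15, Chapter 3], the angles of these pairs have density at most $e^{O(N)}\prod|\zeta-\zeta'|^{1/2}$. The product runs over ordered pairs of eigenvalues from different conjugate pairs.

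Put $\rho=1-1/N$. On the unit circle, $|\zeta-\zeta'|\le\rho^{-1/2}|\zeta-\rho\zeta'|$ and $|\zeta-\rho\zeta'|\ge1/N$. Only $O(N)$ ordered pairs are missing from the product, so the density is at most

$$e^{O(N\log N)}\prod_{\text{all }\zeta,\zeta'}|\zeta-\rho\zeta'|^{1/2}=e^{O(N\log N)}\exp\Big(-\sum_{j\ge1}\frac{\rho^j(\operatorname{tr}R^j)^2}{2j}\Big).$$

The claim follows since $(1-\rho^j)(\operatorname{tr}R^j)^2/(2j)\le N/2$. ∎

Put $\tau=z/\delta\le c_0$, with $c_0$ sufficiently small.

**Step 1: an integral over two rotations.** Corresponding entries of $(X,Y,Z_z)$ have covariance $I_3+\Gamma$, where

$$\Gamma=\begin{pmatrix}0&\sqrt r&\sqrt{z\alpha}\\ \sqrt r&0&\sqrt{z\beta}\\ \sqrt{z\alpha}&\sqrt{z\beta}&z\end{pmatrix}.$$

For $E=\operatorname{diag}(e^{\mathrm i\theta},e^{\mathrm i\theta'},1)$ and $\psi=\theta-\theta'$, direct expansion gives

$$\Delta(\theta,\theta'):=\det(I_3-\Gamma E\Gamma E^{-1})=\Delta_0-2zh-z^2d,$$

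where

$$\Delta_0=|1-re^{\mathrm i\psi}|^2,\qquad h=\alpha(1-\beta^2)\cos\theta+\beta(1-\alpha^2)\cos\theta',\qquad d=(1-\alpha^2)(1-\beta^2).$$

We have $\Delta_0\ge\delta^2$, $|h|\le4\delta$ and $d\le4\delta^2$. Therefore

$$|\Delta/\Delta_0-1|\le12z\delta/\Delta_0\le12\tau .\tag{8}$$

In particular, $\det(I_3-\Gamma^2)=\Delta(0,0)>0$ throughout $0\le z\le c_0\delta$. Since $\|\Gamma\|_{\rm op}=\sqrt r<1$ at $z=0$, continuity gives $\|\Gamma\|_{\rm op}<1$ on this whole range.

Consider the action $(X,Y,Z)\mapsto(XR,LY,Z)$, where $R$ is orthogonal of size $m$ and $L=I_k\oplus L'$ with $L'$ orthogonal of size $n-k$. It preserves the standard Gaussian law, and its orbits are exactly the level sets of the data. The density of the data is thus the Haar average of the density of $(X,Y,Z_z)$.

If $\|\Gamma_1\|_{\rm op},\|\Gamma_2\|_{\rm op}<1$, the densities of $\mathcal N(0,I+\Gamma_1)$ and $\mathcal N(0,I+\Gamma_2)$ have inner product $\det(I-\Gamma_1\Gamma_2)^{-1/2}$ in $L^2(\mathcal N(0,I))$. Diagonalizing $R$ and $L$ over $\mathbb C$ splits this determinant into $nm$ blocks of size three. Hence

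$$\chi(z)=\mathbb E_{R,L}\prod_{\theta,\theta'}\Delta(\theta,\theta')^{-1/2},\tag{9}$$

where $R,L'$ are independent Haar matrices and $\theta,\theta'$ run over the eigenangles of $R,L$.

**Step 2: Fourier expansion.** By (8) and Taylor's formula, there is an absolute $c_1$ such that

$$-\tfrac12\log\Delta\le\Phi:=-\tfrac12\log\Delta_0+z\frac h{\Delta_0}+z^2\Big(\frac{d/2+c_1\tau}{\Delta_0}+\frac{h^2}{\Delta_0^2}\Big).$$

We have $-\frac12\log\Delta_0=\sum_{j\ge1}r^j\cos(j\psi)/j$ and

$$\frac h{\Delta_0}=\operatorname{Re}\frac{\alpha e^{\mathrm i\theta}+\beta e^{-\mathrm i\theta'}}{1-re^{\mathrm i\psi}}=\sum_{j\ge0}r^j\big[\alpha\cos((j+1)\theta-j\theta')+\beta\cos(j\theta-(j+1)\theta')\big].\tag{10}$$

The coefficients of $e^{\mathrm ij\psi}$ in $\Delta_0^{-1}$ and $\Delta_0^{-2}$ are

$$\frac{r^{|j|}}{1-r^2}\qquad\text{and}\qquad\frac{r^{|j|}\,(1+r^2+|j|(1-r^2))}{(1-r^2)^3}.$$

Moreover, $h^2$ is a trigonometric polynomial of total degree two with coefficients $O(\delta^2)$, and $r^j\le e^{-\delta j}$. So the coefficient $\Phi_{ij}$ of $\cos(i\theta)\cos(j\theta')$ in $\Phi$ satisfies

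$$\Phi_{ij}=\frac{r^j}j\mathbf 1_{i=j\ge1}+z\alpha r^j\mathbf 1_{i=j+1}+z\beta r^i\mathbf 1_{j=i+1}+O(z\tau e^{-\delta j/2})\mathbf 1_{|i-j|\le2}.\tag{11}$$

For the constant term, Parseval's identity applied to (10) gives

$$\Phi_{00}=z^2\,\frac{d+\alpha^2+\beta^2+2c_1\tau}{2(1-r^2)}=z^2\,\frac{1+r^2+2c_1\tau}{2(1-r^2)}.\tag{12}$$

Both spectra are closed under conjugation, so the sine terms cancel and

$$\sum_{\theta,\theta'}\Phi=\sum_{i,j\ge0}\Phi_{ij}\operatorname{tr}R^i\operatorname{tr}L^j .$$

Restricting the sum to $i,j\le J=\lfloor\sqrt n\rfloor$ changes it by $o(1)$, uniformly in $R$ and $L$.

**Step 3: a quadratic optimization.** From now on, indices run from $1$ to $J$. Write $\operatorname{tr}R^i=\sqrt i\,x_i$ and $\operatorname{tr}L^j=k+\sqrt j\,y_j$. The truncated sum equals

$$\Phi_*+\langle\xi,x\rangle+\langle\zeta,y\rangle+\sum_{i,j}\sqrt{ij}\,\Phi_{ij}x_iy_j,$$

where

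$$\Phi_*=nm\Phi_{00}+mk\sum_j\Phi_{0j},\qquad \xi_i=\sqrt i\Big(n\Phi_{i0}+k\sum_j\Phi_{ij}\Big),\qquad \zeta_j=\sqrt j\,m\Phi_{0j}.$$

Lemma 9, applied to $R$ and $L'$, gives $\mathbb Ee^{(\|x\|^2+\|y\|^2)/2}=e^{o(n^2)}$. By (9),

$$\log\chi(z)\le o(n^2)+\Phi_*+\sup_{x,y}\Big\{\langle\xi,x\rangle+\langle\zeta,y\rangle+\sum_{i,j}\sqrt{ij}\,\Phi_{ij}x_iy_j-\frac{\|x\|^2+\|y\|^2}2\Big\}.\tag{13}$$

Define

$$Q(x,y)=\tfrac12\sum_j(x_j^2+y_j^2-2r^jx_jy_j)\ge\tfrac12\sum_j(1-r^j)(x_j^2+y_j^2).$$

We will use

$$1-r^j\ge1-e^{-\delta j}\ge\delta j\,e^{-\delta j/2}.\tag{14}$$

By (11) and (14), the difference $\sqrt{ij}\,\Phi_{ij}-r^j\mathbf 1_{i=j}$ vanishes for $|i-j|>2$ and is otherwise $O\big(\tau\sqrt{(1-r^i)(1-r^j)}\big)$. The quadratic part in (13) is therefore at most $-(1-O(\tau))Q(x,y)$. The supremum is at most $(1+O(\tau))Q^*(\xi,\zeta)$, where

$$Q^*(\xi,\zeta)=\sum_j\frac{\xi_j^2+\zeta_j^2+2r^j\xi_j\zeta_j}{2(1-r^{2j})}\le\sum_j\frac{\xi_j^2+\zeta_j^2}{2(1-r^j)}$$

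is the Legendre transform of $Q$.

**Step 4: evaluation.** Put $V=(m^2z^2+k^2)/\delta$ and

$$\xi_j^0=nz\alpha\mathbf 1_{j=1}+kr^j/\sqrt j,\qquad \zeta_j^0=mz\beta\mathbf 1_{j=1}.$$

By (11),

$$|\xi_j-\xi_j^0|+|\zeta_j-\zeta_j^0|=O\big(mz\tau\mathbf 1_{j\le2}+kz\sqrt j\,e^{-\delta j/2}\big).$$

Together with (14), this gives $Q^*(\xi-\xi^0,\zeta-\zeta^0)=O(\tau^2V)$. Since $r^{2j}/(1-r^{2j})\le1/(2\delta j)$, we also have

$$Q^*(\xi^0,\zeta^0)=z^2\,\frac{n^2\alpha^2+m^2\beta^2+2nmr^2}{2(1-r^2)}+zk\,\frac{n\alpha r+m\beta r^2}{1-r^2}+O(k^2/\delta),$$

which is $O(V)$. As $\sqrt{Q^*}$ is a norm, the supremum in (13) is at most $Q^*(\xi^0,\zeta^0)+O(\tau V)$. By (11) and (12),

$$\Phi_*=nmz^2\frac{1+r^2}{2(1-r^2)}+mkz\beta+O(\tau V).$$

Add the last two displays and divide by $nm$. The main terms converge to $\mathcal Az^2/2+\mathcal B\kappa z$, and the error terms are $O(\kappa^2/(\phi\delta)+\phi z^3/\delta^2)$ in the limit. ∎

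### S5 Proofs of Theorem 1 and its consequences

*Proof of Theorem 1.* Write $\Theta=\mathcal As+\mathcal B\kappa\le6\epsilon$. Since $0\le q\le1$, the claim is immediate when $\epsilon$ exceeds a fixed absolute constant. The case $\epsilon=0$ follows from the others because $q_n$ is nondecreasing in $s$. So let $\epsilon>0$ be small. Proposition 3 gives $q\ge\Theta-O(\epsilon^{7/6})$.

For the opposite bound, put

$$\ell=\epsilon^{6/7},\qquad \eta=\epsilon^{2/7},\qquad t=\ell\delta/\phi .$$

Then $s/t\le\epsilon/\ell\le1$ and $s+t\le2\ell\delta\le c_0\delta$. Let $T$ be the operator $M\mapsto tK_\eta\star M$. It is symmetric, depends only on $D$, and has norm at most $c=16\ell/\eta^2=16\eta\le1/2$.

By Lemmas 7 and 8, the normalized quantity $\mathbb E\langle W,TW\rangle/(nm)$ has a limit of at least $t\mathcal A_\eta$. Also $\mathbb E\operatorname{tr}T^2/(nm)\to t^2\mathcal A_\eta$. Propositions 4 and 5 now give

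$$t(1-c)q\le\frac{\mathcal A}2(s+t)^2+\mathcal B\kappa(s+t)-\frac{\mathcal A}2t^2\big(1-O(\eta)\big)+O\Big(\frac{\kappa^2}{\phi\delta}+\frac{\phi t^3}{\delta^2}\Big).$$

Divide by $t$ and use $\mathcal At\le6\ell$ and $\kappa\le\epsilon\delta$. This yields

$$(1-c)q\le\Theta+O(\epsilon^2/\ell+\ell\eta+\ell^2)=\Theta+O(\epsilon^{8/7}).$$

Since $c\,\Theta=O(\epsilon^{9/7})$, equation (1) follows. ∎

*Proof of Corollary 2.* For $\sigma_p,\sigma_c\le1$ we have $\epsilon/8\le\Theta\le6\epsilon$ and $(\sigma_p^2+\sigma_c^2)/4\le\delta\le\sigma_p^2+\sigma_c^2$. By Theorem 1, there is an absolute $\epsilon_0>0$ such that $\epsilon/16\le q\le7\epsilon$ whenever $\epsilon\le\epsilon_0$. For larger $\epsilon$, add noise to $W_0$ and discard profiled rows until $\epsilon=\epsilon_0$. This cannot increase $q_n$, so $\epsilon_0/16\le q\le1$. ∎

*Proof of Proposition 6.* (i) The matrices $U_pD_wV_c^T$ form an $n$-dimensional space determined by $(P,C)$. For any $s>0$, the orthogonal projection of $W_0$ onto this space has mean squared error

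$$\mathbb E\min_{D_w}\|U_pD_wV_c^T-W\|^2+n/s .$$

By Theorem 1 with $k=0$, this error divided by $nm$ has lower limit at least $1-\mathcal As-O((\phi s/\delta)^{8/7})$. The first term does not depend on $s$, so we may let $s\to0$. Taking $D_w=0$ gives the opposite bound.

(ii) Normalize $f$ in $L^2(\mu)$ and $g$ in $L^2(\nu)$, and put $\widehat W=f(\bar P)W_0\,g(\bar C)$. By Lemma 7, $\mathbb E\langle\widehat W,W\rangle/(nm)\to\iint f(a)g(b)K\,d\mu\,d\nu$. In absolute value, this is at most the operator norm of the matrix $(K_{ij})$. By (2), its three diagonals are bounded by $2$, $u$ and $1/u$, so its norm is at most $2+u+1/u$. The independent noise $N_0$ gives $\liminf\mathbb E\|\widehat W\|^2/(nm)\ge1/s$, and the claim follows. ∎
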